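# A Short Proof of the Value Bound for Homogeneous TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) learning can diverge with nonlinear function approximators. Brandfonbrener and Bruna showed that with homogeneous approximators, such as ReLU networks, the expected dynamics keep returning to a bounded set of value functions, for every environment and initialization. Here we prove their theorem by integrating a single inequality. Besides homogeneity, the proof uses only that $2x(y-x)\le y^2-x^2$ and that consecutive states have the same distribution. It needs no contraction lemma, hitting-time argument or growth assumption, and it gives a stronger, finite-time conclusion. The same computation proves their extension to residual approximators. Finally, completing one more square improves their approximation factor from $2/(1-\gamma)$ to the optimal $1/\sqrt{1-\gamma^2}$.

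## 1 Introduction

On-policy TD learning converges with linear approximators but can diverge with nonlinear ones (Tsitsiklis & Van Roy, 1997). Most guarantees for neural networks therefore assume large width, a special initialization or regularization. An exception is the main theorem of Brandfonbrener & Bruna (2020), their Theorem 1, together with its residual extension, their Theorem 2. It states that for a homogeneous approximator satisfying a growth bound, the expected TD(0) dynamics obey

$$\liminf_{t\to\infty}\|V(\theta)\|_\mu\le \frac{\|R\|_\mu}{1-\gamma}.$$

Their proof, the only one we know of, shows that the parameters shrink while the value function lies outside a ball, and then argues that the trajectory must reach that ball. We keep their idea of tracking the parameter norm and replace the rest of the argument. Our contributions are the following:

1. We prove the theorem with one differential inequality that holds at every parameter. This removes the growth assumption and bounds the average of $\|V(\theta)\|_\mu^2$ over every time horizon.
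2. We prove the residual theorem by the same computation, for every positive degree of homogeneity.
3. We show that, averaged over time, residual approximators have the same worst-case approximation factor as linear TD.

## 2 Setup

### 2.1 The dynamics as an average over one transition

Consider a Markov reward process on $n$ states with transition matrix $P$, expected rewards $R\in\mathbb R^n$ and discount $\gamma\in[0,1)$. The chain is irreducible and aperiodic, with stationary distribution $\mu$. The true value function solves $V^*=R+\gamma PV^*$. Throughout, $\mathbb E$ averages over one transition $s\sim\mu$, $s'\sim P(\cdot|s)$. We write $\|v\|_\mu^2=\mathbb E[v(s)^2]$ and $D_\mu=\mathrm{diag}(\mu)$, and $\|\cdot\|$ is the Euclidean norm.

An approximator is a continuous map $V:\mathbb R^d\to\mathbb R^n$ with coordinates $V_\theta(s)$ and Jacobian $\nabla V(\theta)$. The expected TD(0) dynamics are

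$$
\begin{aligned}
\dot\theta&=-\nabla V(\theta)^TD_\mu(I-\gamma P)(V(\theta)-V^*)\\
&=\mathbb E\big[(R(s)+\gamma V_\theta(s')-V_\theta(s))\,\nabla V_\theta(s)\big].
\end{aligned}\tag{1}
$$

The two forms agree because $(I-\gamma P)V^*=R$. A *solution* is a locally absolutely continuous curve on $[0,\infty)$ that satisfies (1) at almost every time. Its initial point $\theta_0$ is arbitrary.

### 2.2 Two elementary facts

Since $\mu$ is stationary, $s$ and $s'$ have the same distribution. So for every $v\in\mathbb R^n$,

$$\mathbb E[v(s')^2]=\mathbb E[v(s)^2].\tag{2}$$

Since $(y-x)^2\ge0$, all real numbers $x,y$ satisfy

$$2x(y-x)\le y^2-x^2.\tag{3}$$

## 3 Averaged bounds for homogeneous approximators

We use the function classes of Brandfonbrener & Bruna (2020) and number our results to match theirs.

**Definition 1 (Homogeneous).** For $h>0$, a map $f$ is *$h$-homogeneous* if $f(\theta)=h\nabla f(\theta)\theta$ for all $\theta$.

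**Remark 1.** This is Euler's identity for degree $1/h$. The original definition also allows $h\le0$, which adds no functions. A ReLU network with $K$ layers and no biases has $h=1/K$. Both points are checked in Appendix B.

The intuition is that a TD update pulls the current prediction toward two targets. One is the rescaled reward $R(s)/(1-\gamma)$, with weight $1-\gamma$. The other is the prediction at the next state, with weight $\gamma$. For a homogeneous approximator, a pull can enlarge the parameters only if its target exceeds the prediction in mean square. By (2), the second target never does.

**Theorem 1.** *Let $V$ be $h$-homogeneous and let $B=\|R\|_\mu/(1-\gamma)$. For every solution of (1) and every $T>0$,*

$$\frac1T\int_0^T\|V(\theta)\|_\mu^2\,dt\le B^2+\frac{h\|\theta_0\|^2}{(1-\gamma)T}.$$

*In particular, $\liminf_{t\to\infty}\|V(\theta)\|_\mu\le B$.*

The proof, in Appendix A.1, applies (3) to each of the two pulls and integrates the resulting inequality

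$$h\frac{d\|\theta\|^2}{dt}\le(1-\gamma)\big(B^2-\|V(\theta)\|_\mu^2\big).$$

Theorem 1 measures distance from the zero function. When the approximator has a linear part, any function in the span of its features can take that role.

**Definition 2 (Residual-homogeneous).** An approximator is *residual-homogeneous* if $V(\theta_1,\theta_2)=\Phi\theta_1+g(\theta_2)$ for a matrix $\Phi$ and an $h$-homogeneous map $g$.

Let $\Pi_\Phi V^*=\Phi\theta_1^*$ be the $\mu$-orthogonal projection of $V^*$ onto the column span of $\Phi$. (The proofs work for any choice of $\theta_1^*$.) Define

$$L(\theta)=\|\theta_1-\theta_1^*\|^2+h\|\theta_2\|^2.$$

**Theorem 2.** *Let $V$ be residual-homogeneous and let $B_\Phi=\|(I-\gamma P)(V^*-\Pi_\Phi V^*)\|_\mu/(1-\gamma)$. For every solution of (1) and every $T>0$,*

$$\frac1T\int_0^T\|V(\theta)-\Pi_\Phi V^*\|_\mu^2\,dt\le B_\Phi^2+\frac{L(\theta_0)}{(1-\gamma)T}.$$

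*In particular, $\liminf_{t\to\infty}\|V(\theta)-\Pi_\Phi V^*\|_\mu\le B_\Phi$.*

Appendix A.2 obtains this from the same computation after subtracting the baseline. The function $L$ also controls the distance to $V^*$ itself, as shown in Appendix A.3.

**Corollary 1.** *In the setting of Theorem 2,*

$$\frac1T\int_0^T\|V(\theta)-V^*\|_\mu^2\,dt\le\frac{\|V^*-\Pi_\Phi V^*\|_\mu^2+L(\theta_0)/T}{1-\gamma^2}.$$

*In particular, $\liminf_{t\to\infty}\|V(\theta)-V^*\|_\mu\le\|V^*-\Pi_\Phi V^*\|_\mu/\sqrt{1-\gamma^2}$.*

**Remark 2.** The original corollary has the larger factor $1+\frac{1+\gamma}{1-\gamma}=\frac2{1-\gamma}$. The factor $1/\sqrt{1-\gamma^2}$ is the classical one for the fixed point of linear TD (see Bhandari et al., 2018, Section 4). It cannot be lowered, even when $g=0$ (Appendix C).

## 4 Comparison with the original proof

The liminf statements in Theorems 1 and 2 are exactly the conclusions of Brandfonbrener & Bruna (2020). They additionally assume that $\|V(\theta)\|_\mu\le C\|\theta\|^\ell$ and that $\Phi$ has full rank. Both arguments begin by differentiating $\|\theta\|^2$ with Euler's identity, and that step is theirs. The remaining steps compare as follows.

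| Step | Original proof | This proof |
|---|---|---|
| Reward term | Cauchy–Schwarz, on the region $\Vert V\Vert_\mu>B+\epsilon$ | Inequality (3), everywhere |
| Next-state term | Cauchy–Schwarz and the lemma $\Vert Pv\Vert_\mu\le\Vert v\Vert_\mu$ of Tsitsiklis & Van Roy | Inequality (3), then cancellation by (2) |
| Conclusion | Three auxiliary sets, the growth bound, a finite hitting time and $\epsilon\to0$ | Integration |

The original estimate applies only outside a ball, so the proof has to track where the trajectory is. Ours holds everywhere and is affine in $\|V(\theta)\|_\mu^2$, so it can be integrated directly.

Dropping the growth bound matters most for Theorem 2. If $\Phi$ and $g$ are both nonzero and the bound holds for all $\theta$, then scaling $\theta_1$ forces $\ell=1$ and scaling $\theta_2$ forces $\ell=1/h$. Read literally, the original hypothesis therefore requires $h=1$, which excludes deep ReLU networks. The original computation also needs $h=1$, because differentiating the unweighted distance produces $\Phi(\theta_1-\theta_1^*)+g(\theta_2)/h$. The weight $h$ in $L$ removes this restriction.

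## 5 Related work

### 5.1 Connections to work on linear TD

Bounding cumulative error by the decrease of a squared parameter distance is a standard method in online learning. Schapire & Warmuth (1996) applied it to linear TD on arbitrary sequences, and Corollary 1 is a comparator bound of their type. Bhandari et al. (2018) use it for finite-time bounds around the linear TD fixed point, and they also exploit the equal distribution of $s$ and $s'$. Absorbing a baseline into the reward, as in Appendix A.2, is potential-based shaping (Ng et al., 1999).

### 5.2 Connections to work on reversibility

Our two pulls correspond to the splitting $I-\gamma P=(1-\gamma)I+\gamma(I-P)$. Ollivier (2018) used this splitting to show that TD is gradient descent in reversible environments, and Liu & Olshevsky (2021) used the associated quadratic form without reversibility. The square that we discard in the next-state term is, up to a constant, the Dirichlet form in those papers. Brandfonbrener & Bruna (2020) also treat well-conditioned approximators in nearly reversible environments and construct divergent examples. Those results are independent of the homogeneous theorem, and we do not revisit them.

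### 5.3 Connections to work on neural networks

Weighted parameter norms and weighted Euler identities appear in the work of Kunin et al. (2023) on quasi-homogeneous classifiers. Shamir (2018) used online learning to show that, in supervised learning, networks with a skip connection to the output compete with linear predictors. For TD, guarantees are known for wide networks near initialization (Cai et al., 2019; Agazzi & Lu, 2022; Cayci et al., 2023) and for regularized mean-field dynamics (Settai et al., 2026). These reach stronger conclusions under assumptions that we do not make.

## 6 Discussion

We have derived the value bound for homogeneous TD from Euler's identity, stationarity and the nonnegativity of a square. Each tool is standard, and applying them to a single transition both shortens the proof and strengthens the theorem.

As in the original work, the results concern the expected on-policy dynamics in continuous time. They do not show that $V(\theta)$ converges, and they do not bound its limsup. A natural next step is the sampled algorithm, where the change in $L$ has a second-order term involving the size of $\nabla V$.

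## Appendix A: Proofs of the averaged bounds

### A.1 Proof of Theorem 1

Put $x=V_\theta(s)$, $x'=V_\theta(s')$ and $b=R(s)/(1-\gamma)$. Homogeneity gives $h\,\theta^T\nabla V_\theta(s)=x$. Using (1), (3) and (2) in turn,

$$
\begin{aligned}
h\frac{d\|\theta\|^2}{dt}
&=(1-\gamma)\,\mathbb E[2x(b-x)]+\gamma\,\mathbb E[2x(x'-x)]\\
&\le(1-\gamma)\,\mathbb E[b^2-x^2]+\gamma\,\mathbb E[x'^2-x^2]\\
&=(1-\gamma)\big(B^2-\|V(\theta)\|_\mu^2\big).
\end{aligned}\tag{4}
$$

Integrate over $[0,T]$ and use $h\|\theta(T)\|^2\ge0$ to get the averaged bound. The liminf of a function is at most the liminf of its time averages, so the second claim follows. ∎

### A.2 Proof of Theorem 2

Let $u=\Phi\theta_1^*$, and now put

$$x=V_\theta(s)-u(s),\qquad x'=V_\theta(s')-u(s'),\qquad b=\frac{[(I-\gamma P)(V^*-u)](s)}{1-\gamma}.$$

Substituting $V-V^*=(V-u)-(V^*-u)$ into the first form of (1) gives

$$\dot\theta=\mathbb E\big[((1-\gamma)b+\gamma x'-x)\,\nabla V_\theta(s)\big].$$

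Homogeneity of $g$ gives

$$\nabla V(\theta)\,\nabla L(\theta)=2\Phi(\theta_1-\theta_1^*)+2h\nabla g(\theta_2)\theta_2=2(V(\theta)-u).\tag{5}$$

Hence $\dot L$ equals the right side of the first line of (4), and the next two lines give

$$\dot L\le(1-\gamma)\big(B_\Phi^2-\|V(\theta)-u\|_\mu^2\big).$$

Integrate and use $L\ge0$ as before. ∎

### A.3 Proof of Corollary 1

With $u$ as above, put $e=V_\theta(s)-V^*(s)$, $e'=V_\theta(s')-V^*(s')$ and $w=u(s)-V^*(s)$. The first form of (1) reads $\dot\theta=\mathbb E[(\gamma e'-e)\nabla V_\theta(s)]$. By (5) and (2),

$$
\begin{aligned}
\dot L&=\mathbb E[2(e-w)(\gamma e'-e)]\\
&=\mathbb E\big[w^2+\gamma^2e'^2-e^2-(w+\gamma e'-e)^2\big]\\
&\le\|u-V^*\|_\mu^2-(1-\gamma^2)\|V(\theta)-V^*\|_\mu^2.
\end{aligned}
$$

Integrate and use $L\ge0$. ∎

## Appendix B: The scope of the homogeneity assumption

**Nonpositive $h$.** Let $f$ be differentiable with $f(\theta)=h\nabla f(\theta)\theta$. If $h=0$, then $f=0$. If $h\ne0$, then $\alpha^{-1/h}f(\alpha\theta)$ has zero derivative in $\alpha>0$, so $f(\alpha\theta)=\alpha^{1/h}f(\theta)$. For $h<0$, boundedness near the origin again forces $f=0$. The zero function is also $1$-homogeneous, so assuming $h>0$ loses nothing.

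**ReLU networks.** Appendix A never differentiates $V$ along the trajectory. It therefore applies to any choice of matrices $\nabla V(\theta)$ satisfying the Euler identity, even where $V$ is not differentiable.

Backpropagation provides such a choice for a bias-free network with $K$ weight matrices. Fix $\theta$ and replace each activation $\sigma(z)$ by $cz$, where $c$ is the slope that backpropagation uses at $\theta$. Since $\sigma(z)=\sigma'(z)z$ for any convention for $\sigma'(0)$, the new network has the same output at $\theta$. Its Jacobian there is the one backpropagation returns. It is linear in each of the $K$ matrices, so $\nabla V(\theta)\theta=KV(\theta)$.

## Appendix C: The constants are optimal

For Theorem 1, take $V(\theta)=\theta$ and a constant reward. Then $\theta\equiv V^*$ is a solution, and $\|V^*\|_\mu=B$.

For Corollary 1, take $g=0$ and two states that swap with probability $1-p$, so that $\mu$ is uniform. Choose $\alpha$ with $\sin2\alpha=\gamma$, and set

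$$z=(\cos\alpha,\sin\alpha)^T,\qquad\Phi=(\sin\alpha,\cos\alpha)^T,\qquad V^*=\gamma\Phi-z,\qquad R=(I-\gamma P)V^*.$$

Then $\Phi^TV^*=0$, so $\Pi_\Phi V^*=0$. Also $\|V^*\|_\mu^2=(1-\gamma^2)\|z\|_\mu^2$. The dynamics (1) are a stable scalar linear ODE whose fixed point depends continuously on $p$.

At $p=0$ we have $Pz=\Phi$. Thus $(I-\gamma P)(\gamma\Phi-V^*)=-V^*$ is orthogonal to $\Phi$, and the fixed point is $\theta=\gamma$. Its error is

$$\|z\|_\mu=\frac{\|V^*-\Pi_\Phi V^*\|_\mu}{\sqrt{1-\gamma^2}}.$$

For $0<p<1$ the chain is irreducible and aperiodic, so letting $p\to0$ rules out any smaller factor.
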